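# Exact Rectified Penalty and Zero Violation for Distributionally Robust Constrained MDP under a Gap among Deterministic Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a finite rectified penalty solves a robust constrained Markov decision process (CMDP) exactly. Ghosh (2024) observes that it does if every infeasible policy misses the threshold by a fixed amount. For randomized policies, this hypothesis holds only when no policy is infeasible. We ask whether a gap among the *deterministic* policies is enough. A one-sided gap is not: there is a two-state example in which no finite penalty is exact. A two-sided gap is enough. Suppose that no deterministic policy has worst-case utility within $\Delta_-$ below the threshold or $\Delta_+\le\Delta_-$ above it. For episode length $H$, let $\Gamma=\Delta_+\Delta_-^{1-2^{2-H}}$. We show that a penalty coefficient $\mathcal O(H^5/\Gamma)$ is exact for every $(s,a)$-rectangular uncertainty set. For a fixed model size, $\mathcal O(\log(1/\delta)/(\epsilon\Gamma)^2)$ samples from a generative model then give an $\epsilon$-optimal Markov policy with zero violation. *The dependence on both gaps is optimal in both results, for every $H\ge3$.* The lower bounds hold for total variation, chi-squared, KL and Wasserstein sets, even when Slater's condition holds with a constant margin.

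## 1 Introduction

A policy trained on a simulator is often required to meet a safety constraint in an environment that differs from the simulator. The robust CMDP models this by evaluating the reward and the utility separately, each under its own worst-case transition model. Writing $V_r^\pi$ and $V_g^\pi$ for these worst-case values, the problem is

$$\max_\pi V_r^\pi\quad\text{subject to}\quad V_g^\pi\ge b,\tag{1}$$

over randomized Markov policies. Strong duality can fail for (1) (Wang et al., 2022; Ma et al., 2025). Ghosh (2024) therefore maximizes the rectified objective

$$V_r^\pi-\lambda\,(b-V_g^\pi)_+,\tag{2}$$

and shows that $\lambda=2H/\epsilon$ limits the violation to $\epsilon$.

Call $\lambda$ *exact* if the maximizers of (2) are precisely the solutions of (1). Remarks 2 and 3 of that paper give a condition for exactness. If every infeasible policy violates the constraint by more than $\Delta$, then $\lambda=2H/\Delta$ is exact, and one can learn with zero violation.

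However, the set of policies is connected and $V_g^\pi$ is continuous, so its values form an interval. If both feasible and infeasible policies exist, some violations are arbitrarily small and the condition fails. Deterministic policies do leave gaps, since there are finitely many of them. It is not clear that those gaps say anything about (1), whose solutions generally randomize. This leads to our question:

*Does a gap among the deterministic policies make the rectified penalty exact, and at what price in penalty and in samples?*

**Our Contributions:** Let $\mathcal V_{\det}=\{V_g^\pi:\pi\text{ is deterministic and Markov}\}$.

**Definition 1.** *Let $0<\Delta_+\le\Delta_-\le1$. A feasible instance has gap $(\Delta_-,\Delta_+)$ if $\mathcal V_{\det}$ does not meet $(b-\Delta_-,\,b+\Delta_+)$. We write*

$$\Gamma=\Delta_+\,\Delta_-^{\,1-2^{2-H}},\qquad \Lambda=288H^5/\Gamma.\tag{3}$$

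Every feasible instance with $b\notin\mathcal V_{\det}$ has such a gap, because either parameter can be decreased. Our results are as follows.

1. Every $\lambda>\Lambda$ is exact. The bound does not depend on the numbers of states and actions or on the uncertainty set, and it needs no coverage assumption. The proof gives a dynamic programming procedure that repairs a slightly infeasible policy.

2. Zero violation and sub-optimality $\epsilon$ can be learned with a number of samples proportional to $1/(\epsilon\Gamma)^2$.

3. Both rates are optimal for every fixed $H\ge3$. For a symmetric gap $\Delta$, the worst-case exact penalty is
$$\Theta\big(\Delta^{-(2-2^{2-H})}\big).$$
The exponent is $3/2,\ 7/4,\ 15/8,\dots$ for $H=3,4,5,\dots$. Without robustness it is at most $1$.

4. The main tool is a quantitative Sard theorem for robust MDPs. A nearly stationary policy may be far from optimal, but its value must be close to that of a deterministic policy.

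### 1.1 Related Literature

**CMDP:** A non-robust CMDP is a linear program (Altman, 1999), so some finite penalty is always exact. If the Slater margin $\zeta=\max_\pi V_g^\pi-b$ is positive, any $\lambda>2H/\zeta$ is exact. Vaswani et al. (2022) show that zero violation costs order $1/(\epsilon\zeta)^2$ samples in the discounted setting. Our lower bounds show that neither guarantee carries over to (1).

**Robust MDP:** We use the robust Bellman equations of Iyengar (2005) and the uncertainty sets studied by Xu et al. (2023). Kitamura et al. (2026) prove subgradient dominance for $(s,a)$-rectangular robust MDPs when the initial distribution has full support. Our Lemma 1 makes no such assumption, and measures distance to $\mathcal V_{\det}$ instead of distance to the optimum. Our repair step is a backward version of conservative policy iteration (Kakade & Langford, 2002). Our hard instance builds on the chains that produce small policy gradients (Agarwal et al., 2021).

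**Robust CMDP:** Kitamura et al. (2025) and Ma et al. (2025) study policy optimization with a small permitted violation. Ganguly et al. (2025) obtain feasibility under assumptions that include slack at the optimal policy. We allow the constraint to be active. Other works enlarge the policy class, to mixtures (Zhang et al., 2024) or to policies that track a budget (Ganguly & Ghosh, 2025).

**Exact penalties:** The link between exact penalties and Lipschitz behavior of the optimal value is classical (Burke, 1991). For smooth semialgebraic or definable constraints, Bolte et al. (2018) show that constraint qualification fails at only finitely many thresholds. For robust CMDPs, we locate the exceptional thresholds and find the sharp rate at which the penalty grows near them. We know of no earlier result of this kind.

## 2 Problem Formulation

**Robust CMDP:** The state space $S$ and action space $A$ are finite. Episodes have length $H\ge2$ and start at $s_1$. Rewards $r_h$ and utilities $g_h$ are deterministic and lie in $[-1,1]$. A policy is a collection of action distributions $\pi_h(\cdot|s)$.

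The uncertainty set is $\mathcal P=\bigotimes_{h,s,a}\mathcal P_{h,s,a}$, with nonempty compact factors. For $j\in\{r,g\}$, let $V_j^{\pi,P}$ be the value at $s_1$ under the kernel $P$, and let $V_j^\pi=\min_{P\in\mathcal P}V_j^{\pi,P}$. Then $V_j^\pi=V_{j,1}^\pi(s_1)$, where $V^\pi_{j,H+1}=0$ and

$$Q^\pi_{j,h}(s,a)=j_h(s,a)+\min_{P\in\mathcal P_{h,s,a}}PV^\pi_{j,h+1},\qquad V^\pi_{j,h}(s)=\sum_a\pi_h(a|s)Q^\pi_{j,h}(s,a).\tag{4}$$

A kernel is *worst-case for $\pi$* if it attains every minimum in (4) for $j=g$. We write $F(b')=\max\{V_r^\pi:V_g^\pi\ge b'\}$ and $u_\pm=\max\{\pm u,0\}$.

A deterministic policy maximizes $V_g^\pi$. Under Definition 1, every threshold $b'\le b+\Delta_+$ is therefore feasible.

**Uncertainty Set on models:** For the statistical results, $\mathcal P_{h,s,a}=\{P:D(P,P^0_{h,s,a})\le\rho\}$, with known $\rho$ and unknown nominal model $P^0$. Here $D$ is total variation (TV), the $\chi^2$ divergence, the KL divergence, or the Wasserstein transport cost. The two divergences are infinite unless $P\ll P^0_{h,s,a}$.

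Let $p_{\min}$ be a known lower bound on the nonzero nominal probabilities. It is needed only for KL. Set

$$C_D=1\ \text{(TV, Wasserstein)},\qquad C_D=\sqrt{1+\rho}\ \ (\chi^2),\qquad C_D=p_{\min}^{-1/2}\ \text{(KL)}.$$

**Generative Model:** A query $(h,s,a)$ returns $r_h(s,a)$, $g_h(s,a)$ and an independent draw from $P^0_{h,s,a}$. Queries may be adaptive.

**Learning Goal:** The learner is given the gap parameters. It *succeeds* if it returns a Markov policy $\hat\pi$ with

$$V_g^{\hat\pi}\ge b\qquad\text{and}\qquad V_r^{\hat\pi}\ge F(b)-\epsilon.$$

## 3 Solution Methodology

We first show that the one-sided condition of Ghosh (2024) cannot simply be restricted to deterministic policies. We then describe how a two-sided gap is used.

**Why a one-sided gap does not work:**

**Example 1.** Take $S=\{1,2\}$, $H=3$, $b=0$ and TV radius $1/2$. Payoffs are written as $(r,g)$.

- Step 1 pays $(0,0)$ and has a uniform nominal transition. The adversary can thus choose the next state freely.
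- At step 2, state 1 has two actions. The first pays $(0,0)$ and nominally leads to state 1. The second, played with probability $x$, pays $(1,-1/2)$ and nominally leads to state 2.
- At step 2, state 2 pays $(0,0)$ and nominally leads to state 2.
- At step 3, state 1 pays $(0,0)$. State 2 offers $(0,1)$ and $(1,0)$, the latter played with probability $y$.

Equation (4) gives

$$V_r^\pi=\min\{x(1+y/2),\,y/2\},\qquad V_g^\pi=-xy/2.$$

Every infeasible deterministic policy has violation $1/2$, and every feasible policy has reward $0$. Yet $x=y=\alpha$ gives (2) the value $(\alpha-\lambda\alpha^2)/2$, which is positive for small $\alpha$. No finite $\lambda$ is exact.

### 3.1 Rationale behind the two-sided gap

In Example 1 the utility is flat to first order at the threshold. The key fact is that this can happen only at values in $\mathcal V_{\det}$. Define

$$e_h^\pi(s)=\max_aQ^\pi_{g,h}(s,a)-V^\pi_{g,h}(s)\in[0,2H],\qquad \eta(\pi,P)=\mathbb E_{\pi,P}\sum_{h=1}^He_h^\pi(s_h).$$

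If $P$ is worst-case for $\pi$, then $\eta(\pi,P)$ is the rate at which the utility under $P$ increases as $\pi$ moves toward its greedy policy.

**Lemma 1.** *Let $0<d_+\le d_-\le1$, and suppose that $\mathcal V_{\det}$ does not meet $(V_g^\pi-d_-,\,V_g^\pi+d_+)$. Then every kernel $P$ that is worst-case for $\pi$ satisfies*

$$\eta(\pi,P)\ \ge\ \frac{d_+\,d_-^{\,1-2^{2-H}}}{24H^3}.$$

The proof, in Appendix A, deletes the actions that are noticeably worse than $\pi$ itself. No remaining deterministic policy can fall below the gap, so all of them lie above it. The deletion therefore gains at least $d_+$. To credit this gain to states that $\pi$ visits, we bound a likelihood ratio. The bound is squared at each step, which produces the exponent $2^{2-H}$.

### 3.2 Repairing an infeasible policy

Given $\pi$ and $\alpha\in(0,1]$, define $\pi^\alpha$ for $h=H,\dots,1$ by

$$\pi_h^\alpha(\cdot|s)=(1-\alpha)\,\pi_h(\cdot|s)+\alpha\,\mathbf 1_{a^*},\qquad a^*\in\arg\max_aQ^{\pi^\alpha}_{g,h}(s,a).\tag{5}$$

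This is well defined because $Q_{g,h}^{\pi^\alpha}$ depends only on later steps. It takes one backward pass and does not use the reward.

**Lemma 2.** *Assume gap $(\Delta_-,\Delta_+)$. If $b-\Delta_-/2\le V_g^\pi\le b+\Delta_+/4$ and $0<\alpha\le\Gamma/(384H^6)$, then*

$$V_g^{\pi^\alpha}\ge V_g^\pi+\frac{\alpha\Gamma}{192H^3},\qquad V_r^{\pi^\alpha}\ge V_r^\pi-\frac32H^2\alpha.$$

Iterating this step gives the following.

**Proposition 1.** *Assume gap $(\Delta_-,\Delta_+)$, and let $b'\in[b,b+\Delta_+/4]$. If $v=b'-V_g^\pi\in(0,\Delta_-/2]$, then $\mathcal O(1+H^9v/\Gamma^2)$ passes of (5) produce a policy with utility at least $b'$ and reward at least $V_r^\pi-\Lambda v$. Moreover, every policy $\pi$ satisfies*

$$V_r^\pi-\Lambda\,(b'-V_g^\pi)_+\le F(b').\tag{6}$$

### 3.3 Handling the unknown nominal model

We use the model-based algorithm of Ghosh (2024), including its optimization oracle, with two changes. The threshold is tightened instead of relaxed, and the penalty does not depend on $\epsilon$.

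**Algorithm 1** Zero-violation learning with a fixed penalty

1. **Input:** $\rho,\epsilon,\delta,\Delta_-,\Delta_+$. Set $\tau=\epsilon/(10\Lambda)$.
2. Draw $N$ samples at every $(h,s,a)$, with $N$ as in Lemma 3.
3. Define $\hat V_r^\pi$ and $\hat V_g^\pi$ by (4), using balls of radius $\rho$ around the empirical transitions.
4. **Return** $\hat\pi\in\arg\max_\pi\ \hat V_r^\pi-2\Lambda\,(b+5\tau-\hat V_g^\pi)_+$.

Since $\hat\pi$ depends on all the data, we use an error bound that is uniform over policies. This costs a factor $|S|$ compared with a bound for one fixed policy.

**Lemma 3.** *Let $N=\lceil32C_D^2H^4(|S|+\log(H|S||A|/\delta))/\tau^2\rceil$. With probability at least $1-\delta$, we have $|\hat V_j^\pi-V_j^\pi|\le\tau$ for all $\pi$ and $j\in\{r,g\}$.*

## 4 Main Results

**Theorem 1.** *For any $(s,a)$-rectangular uncertainty set and any instance with gap $(\Delta_-,\Delta_+)$, every $\lambda>288H^5/\Gamma$ is exact.*

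**Corollary 1.** *A finite exact penalty exists at every feasible threshold outside $\mathcal V_{\det}$. This exceptional set has at most $|A|^{|S|H}$ points and does not depend on the reward. For TV sets, if $\rho$, $P^0$, $g$ and $b$ take values in $\frac1m\mathbb Z$ for a positive integer $m$, then at such a threshold every $\lambda>288H^5m^{2H}$ is exact.*

**Theorem 2.** *Let $\epsilon,\delta\in(0,1)$. For each of the four uncertainty sets, Algorithm 1 succeeds with probability at least $1-\delta$ on every instance with gap $(\Delta_-,\Delta_+)$. Its total number of samples is*

$$N_{tot}=\mathcal O\!\left(\frac{C_D^2H^{15}|S||A|\,\big(|S|+\log(H|S||A|/\delta)\big)}{\epsilon^2\,\Gamma^2}\right).$$

The next theorem shows that the dependence on $\Gamma$ cannot be improved in either result.

**Theorem 3.** *Fix $H\ge3$, and fix either TV with $\rho\in(0,1)$, or $\chi^2$ or KL with $\rho>0$. There is $c_0>0$, depending only on these choices, such that the following hold whenever $0<\Delta_+\le\Delta_-\le c_0$.*

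*(a) There is an instance on which, for every $0\le\lambda\le c_0/\Gamma$, all maximizers of (2) are infeasible.*

*(b) Let $0<\epsilon\le\Delta_-$ and $0<\delta\le1/10$. There are two instances such that any algorithm that succeeds on each with probability at least $1-\delta$ makes, on one of them, an expected number of queries of at least*

$$\frac{c_0\log(1/\delta)}{\epsilon^2\,\Gamma^2}.$$

*All these instances have three states, two actions and gap $(\Delta_-,\Delta_+)$. Their Slater margins and their nonzero nominal probabilities are at least $c_0$.*

The Wasserstein cost for the discrete metric equals TV, so Theorem 3 covers that case too.

**Remark 1.** Without robustness, the Slater margin is at least $\Delta_+$, so a penalty of order $1/\Delta_+$ is exact. Robustness adds the factor $\Delta_-^{-(1-2^{2-H})}$. For a symmetric gap $\Delta$ and small $\epsilon$, the sample complexity is $\Theta(\epsilon^{-2}\Delta^{-(4-2^{3-H})}\log(1/\delta))$, with the other parameters fixed.

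**Remark 2.** Holding $\Delta_-$ fixed and letting $\Delta_+\to0$ in Theorem 3 shows that a one-sided gap gives no uniform bound on the penalty or on the samples, even when combined with a constant Slater margin.

## 5 Discussions, Limitations, and Future Works

A two-sided gap among deterministic policies makes the rectified penalty exact, and $\Gamma$ determines both the worst-case penalty and the statistical cost of zero violation.

**Size of the gap:** There are exponentially many deterministic policies, so the gap can be very small in large models. It is sufficient for exactness, but an individual instance may need a much smaller penalty. Our bounds are sharp in $\Delta_+\le\Delta_-$, $\epsilon$ and $\delta$, in the ranges of Theorem 3. We do not claim that the powers of $H$ or $|S|$ are optimal.

**Dependency on the oracle:** Algorithm 1 assumes a global maximizer of the empirical objective. The repair procedure needs no such oracle. For a known model, it can be applied to the output of any approximate solver whose violation is at most $\Delta_-/2$.

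**Scope:** We treat one constraint and Markov policies, as in (1). Theorem 3 is not claimed for policies with memory. Sharp rates for discounted problems, and for gaps that are wider above the threshold than below it, are left open.

---

**Organization of Appendix:** Appendix A proves Lemma 1. Appendix B proves the repair and penalty results. Appendix C proves the sample upper bound, and Appendix D proves the lower bounds. Appendix E states the published results that we use.

## A Proof of Lemma 1

Let $n=2^{H-2}$. We begin with an inequality for sequences.

**Lemma 4.** *Let $M\ge1$ and $\xi_1,\dots,\xi_H\in[0,M]$, with $\xi_1\le1$. Put $R_h=\prod_{i<h}(1+\xi_i)$ and $Y=\sum_h\xi_h/R_h$. Then $Y\ge\frac16M^{1/n-1}\max_h\xi_h$.*

*Proof.* Let $\xi^*=\max_h\xi_h$. Since $\xi_h/R_h\ge1/R_h-1/R_{h+1}$, we have

$$Y\ge1-1/R_{H+1}\ge\xi^*/(1+\xi^*).$$

This settles the case $\xi^*\le1$.

Otherwise $Y\ge1/2$. Put $T_h=(1+Y)R_h$. From $\xi_h\le YR_h$ and $R_h\ge1$ we get $R_{h+1}\le(1+Y)R_h^2$, that is, $T_{h+1}\le T_h^2$. Also $T_2\le2(1+Y)\le6Y$. Hence $\xi^*\le T_H\le(6Y)^n$, and so $6Y\ge(\xi^*)^{1/n}\ge\xi^*M^{1/n-1}$. □

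*Proof of Lemma 1.* Write $V_h,Q_h,e_h$ for the utility quantities of $\pi$. Since $P$ is worst-case for $\pi$, $V_h$ and $Q_h$ are also its ordinary value functions under $P$. Let $\sigma=d_-/(2H)$.

If $e_1(s_1)\ge\sigma$, then $\eta(\pi,P)\ge d_+/(2H)$ and we are done. Assume from now on that $e_1(s_1)<\sigma$.

**Deleting actions.** Let $G_h(s)=\{a:Q_h(s,a)\ge V_h(s)-\sigma\}$, and let $\gamma_h(s)=\pi_h(G_h(s)|s)$. Then

$$0=\sum_a\pi_h(a|s)\big(Q_h(s,a)-V_h(s)\big)\le\gamma_h(s)e_h(s)-(1-\gamma_h(s))\sigma,$$

so

$$\gamma_h(s)\ge\frac1{1+e_h(s)/\sigma}.\tag{7}$$

Let $\tilde\pi_h(\cdot|s)$ be $\pi_h(\cdot|s)$ conditioned on $G_h(s)$.

**Using the gap.** Let $\pi'$ be a deterministic policy that always acts in $G_h(s)$. Backward induction in (4) gives $V_{g,h}^{\pi'}\ge V_h-(H-h+1)\sigma$. Thus $V_g^{\pi'}>V_g^\pi-d_-$, and the hypothesis forces

$$V_g^{\pi',P}\ge V_g^{\pi'}\ge V_g^\pi+d_+.$$

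The value $V_g^{\tilde\pi,P}$ is an average of such values, obtained by drawing each $\pi'_h(s)$ independently from $\tilde\pi_h(\cdot|s)$. By the performance difference identity (Lemma 7),

$$d_+\le V_g^{\tilde\pi,P}-V_g^{\pi,P}\le\mathbb E_{\tilde\pi,P}\sum_he_h(s_h)\le H\,\mathbb E_{\tilde\pi,P}\max_he_h(s_h).\tag{8}$$

**Changing measure.** Along a trajectory, set $\xi_h=e_h(s_h)/\sigma$. Then $\xi_1\le1$ and $\xi_h\le M:=4H^2/d_-$. By (7), the probability under $(\pi,P)$ of any history ending at $s_h$ is at least $1/R_h$ times its probability under $(\tilde\pi,P)$. Lemma 4 and (8) now give

$$\eta(\pi,P)\ge\sigma\,\mathbb E_{\tilde\pi,P}\sum_h\frac{\xi_h}{R_h}\ge\frac{M^{1/n-1}}6\cdot\frac{d_+}H\ge\frac{d_+d_-^{1-1/n}}{24H^3}.\qquad\square$$

## B Proofs of Lemma 2, Proposition 1, Theorem 1, and Corollary 1

### B.1 Proof of Lemma 2

By (4), for $j\in\{r,g\}$,

$$\|V_{j,h}^{\pi^\alpha}-V_{j,h}^\pi\|_\infty\le\|V_{j,h+1}^{\pi^\alpha}-V_{j,h+1}^\pi\|_\infty+2\alpha(H-h+1).$$

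Summing over $h$ gives

$$|V_j^{\pi^\alpha}-V_j^\pi|\le\alpha H(H+1)\le\tfrac32H^2\alpha.\tag{9}$$

This proves the reward bound.

Let $P$ be worst-case for $\pi^\alpha$, and write $Q=Q_{g,h}^{\pi^\alpha}(s,\cdot)$. By (5),

$$V_{g,h}^{\pi^\alpha}(s)-\langle\pi_h(\cdot|s),Q\rangle=\alpha\big(\max Q-\langle\pi_h(\cdot|s),Q\rangle\big)\ge\alpha\,e_h^{\pi^\alpha}(s).$$

Lemma 7 therefore yields

$$V_g^{\pi^\alpha}-V_g^\pi\ge V_g^{\pi^\alpha,P}-V_g^{\pi,P}\ge\alpha\,\mathbb E_{\pi,P}\sum_he_h^{\pi^\alpha}(s_h)\ge0.\tag{10}$$

Since $\frac32H^2\alpha\le\Delta_+/4$, (9) and (10) place $V_g^{\pi^\alpha}$ in $[b-\Delta_-/2,\,b+\Delta_+/2]$. Lemma 1 with $d_\pm=\Delta_\pm/2$ gives $\eta(\pi^\alpha,P)\ge\Gamma/(96H^3)$.

Under $P$, trajectories of $\pi$ and $\pi^\alpha$ can be coupled to agree with probability at least $1-H\alpha$. The sum in (10) lies in $[0,2H^2]$. Its expectation under $(\pi,P)$ is thus at least

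$$\eta(\pi^\alpha,P)-2H^3\alpha\ge\Gamma/(192H^3).\qquad\square$$

### B.2 Proof of Proposition 1

Take $k=\lceil192\cdot384\,H^9v/\Gamma^2\rceil$ and $\alpha=192H^3v/(k\Gamma)$. Then $\alpha\le\Gamma/(384H^6)$. Apply (5) until the utility reaches $b'$. Lemma 2 applies to every pass, and each pass gains at least $v/k$. Hence there are at most $k$ passes, and the total reward loss is at most $\frac32H^2k\alpha=\Lambda v$.

This also proves (6) for $0<v\le\Delta_-/2$. For $v\le0$, (6) follows from the definition of $F$. For $v>\Delta_-/2$, it holds because $\Lambda v\ge2H$. □

### B.3 Proofs of Theorem 1 and Corollary 1

Let $\lambda>\Lambda$. By (6) with $b'=b$, objective (2) is strictly below $F(b)$ at every infeasible policy. At a feasible policy it equals $V_r^\pi$. Its maximizers are therefore exactly the solutions of (1).

The first two claims of the corollary follow immediately. For TV, a minimum in (4) is attained by moving up to $\rho$ mass from the highest-valued states to a lowest-valued state. The resulting probabilities lie in $\frac1m\mathbb Z$. By induction, $\mathcal V_{\det}\subset m^{-H}\mathbb Z$. If $b\notin\mathcal V_{\det}$, we may thus take $\Delta_\pm=m^{-H}$, which gives $\Gamma\ge m^{-2H}$. □

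## C Proofs of Lemma 3 and Theorem 2

### C.1 Proof of Lemma 3

Let $P,P'$ be a nominal row and its empirical estimate, in either order. Put $d=\|\sqrt P-\sqrt{P'}\|_2$. Let $L_PV$ be the minimum expectation of $V$ over the ball around $P$. We claim that

$$|L_PV-L_{P'}V|\le4HC_D\,d\qquad\text{whenever }\|V\|_\infty\le H.\tag{11}$$

**TV and Wasserstein.** Both are transport costs for some $\omega\ge0$ with $\omega(s,s)=0$. Linear programming duality gives

$$L_PV=\sup_{\kappa\ge0}\{PV^\kappa-\kappa\rho\},\qquad V^\kappa(s)=\min_{s'}\{V(s')+\kappa\,\omega(s,s')\}\in[-H,H].$$

The difference in (11) is thus at most $H\|P-P'\|_1\le2Hd$.

**Chi-squared and KL.** On the support of $P$, put

$$f=\frac{(P-P')_+}P\le\frac{2|\sqrt P-\sqrt{P'}|}{\sqrt P}.$$

Let $T$ be the kernel that keeps $s$ with probability $1-f(s)$, and otherwise resamples in proportion to $(P'-P)_+$. Then $PT=P'$. If $Q$ is in the ball around $P$, data processing puts $QT$ in the ball around $P'$. Moreover,

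$$|QTV-QV|\le2H\sum_sQ(s)f(s).$$

For $\chi^2$, Cauchy–Schwarz bounds this sum by $2d\,(\sum Q^2/P)^{1/2}\le2d\sqrt{1+\rho}$. For KL, $f(s)>0$ implies $P(s)\ge p_{\min}$, so the sum is at most $2d/\sqrt{p_{\min}}$. Exchanging $P$ and $P'$ completes the proof of (11).

**Concentration.** We have $d^2\le\mathrm{KL}(\hat P^0_{h,s,a}\|P^0_{h,s,a})$. Apply Lemma 8, Markov's inequality and a union bound. With probability at least $1-\delta$, every row satisfies

$$d^2\le2\big(|S|+\log(H|S||A|/\delta)\big)/N.$$

Backward induction in (4), using (11), bounds every value error by $4H^2C_D\max d\le\tau$. □

### C.2 Proof of Theorem 2

Let $b'=b+5\tau$, which is at most $b+\Delta_+/4$. Put $\Phi(\pi)=V_r^\pi-2\Lambda(b'-V_g^\pi)_+$. On the event of Lemma 3, the empirical objective differs from $\Phi$ by at most $(1+2\Lambda)\tau\le\frac52\Lambda\tau$. Hence

$$\Phi(\hat\pi)\ge F(b')-5\Lambda\tau.$$

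**Violation Bound:** By (6), $\Phi(\hat\pi)\le F(b')-\Lambda(b'-V_g^{\hat\pi})_+$. It follows that $V_g^{\hat\pi}\ge b'-5\tau=b$.

**Sub-optimality Bound:** Applying (6) to a solution of (1) gives $F(b')\ge F(b)-5\Lambda\tau$. Therefore $V_r^{\hat\pi}\ge\Phi(\hat\pi)\ge F(b)-\epsilon$.

The total number of samples is $NH|S||A|$. □

## D Proof of Theorem 3

Throughout, constants depend only on $H$, $D$ and $\rho$.

### D.1 Properties of the balls

Let

$$I(z)=\{y\in[0,1]:D(\mathrm{Ber}(y),\mathrm{Ber}(z))\le\rho\},\qquad\psi(z)=\min I(z).$$

Suppose that a state has nominal mass $z$. By data processing, its mass throughout the ball lies in $I(z)$. If $0<z<1$, each value in $I(z)$ is attained by rescaling the other masses proportionally.

Joint convexity of $D$ makes $\psi$ convex, and hence continuous on $(0,1)$. It vanishes exactly for $z\le z_0$, where

$$z_0=\rho\ \text{(TV)},\qquad z_0=\frac\rho{1+\rho}\ \ (\chi^2),\qquad z_0=1-e^{-\rho}\ \text{(KL)}.$$

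Fix $q=\frac12\min\{z_0,1-z_0\}$. Since $q<z_0<1-q$, we have $I(q)=[0,\mu]$ for some $\mu\in(0,1)$. Also $I(1)=[\beta,1]$, where $\beta=1-\rho$ for TV and $\beta=1$ otherwise. Set

$$\theta_0=\frac{1+z_0}2,\qquad\nu=\min\Big\{z_0,\frac\mu2,\frac{1-\theta_0}2\Big\},\qquad\zeta=\frac{\beta^{H-1}}4,\qquad C_0=\max\Big\{\frac2\nu,\frac1\zeta\Big\}.$$

### D.2 The instances

Let $\sigma=C_0\Delta_-$ and $p=C_0\Delta_+\le\sigma$. By taking $c_0$ small, we may assume that $\sigma$ is below any given positive constant. For $2\le h\le H$, put $K_h=\sigma^{-2^{h-H}}$. Then

$$K_H=1/\sigma,\qquad K_{h+1}=K_h^2\ \text{ and }\ \sigma K_h\le\sqrt\sigma\ \text{ for }h<H,\qquad K_h\ge\max\Big\{2,\frac1{1-\mu}\Big\}.$$

For each $t\in[0,\zeta p]$ we define an instance $\mathcal M_t$ with states $\{o,\ell,c\}$, actions *stop* and *go*, and threshold $b=0$. Choose $z,\theta_t\in(z_0,\theta_0]$ with

$$\psi(z)=p,\qquad\psi(\theta_t)=\psi(\theta_0)-t.$$

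Let $P_*$ be the row with mass $q$ on $\ell$ and $1-q$ on $o$.

| Step | State | Action | Payoff $(r,g)$ | Nominal transition |
|---|---|---|---|---|
| $1$ | any | stop | $(0,0)$ | $z$ on $\ell$, and $(1-z)/2$ on each of $o,c$ |
| $1$ | any | go | $(-1,-\zeta)$ | to $\ell$ |
| $h\ge2$ | $o$ | either | $(0,0)$ | $P_*$ |
| $h\ge2$ | $\ell$ | stop | $(1/K_h,\ -\sigma)$ | $P_*$ |
| $h\ge2$ | $\ell$ | go | $(1/K_h-1,\ \sigma K_h-\sigma)$ | to $\ell$ |
| $2$ | $c$ | either | $(0,-\psi(\theta_0))$ | $\theta_t$ on $c$, and $1-\theta_t$ on $o$ |
| $h\ge3$ | $c$ | either | $(0,\mathbf 1\{h=3\})$ | $P_*$ |

All payoffs lie in $[-1,1]$, and all nonzero nominal probabilities are bounded below by a constant. Only the transition from $c$ at step 2 depends on $t$.

**Values at steps $h\ge2$.** Let $x_h=\pi_h(\text{go}\,|\,\ell)$, and define

$$u_h=V^\pi_{g,h}(\ell)-V^\pi_{g,h}(o),\qquad w_h=V^\pi_{r,h}(\ell)-V^\pi_{r,h}(o).$$

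From step 3 on, both values at $c$ are at least those at $o$. So at steps $h\ge2$, the adversary gains nothing by using $c$ in a row that is nominally supported on $\{o,\ell\}$. For a next-step value $V$ with $V(\ell)-V(o)=u$, the row $P_*$ has worst-case value $V(o)-\mu u_-$. The row leading to $\ell$ has worst-case value $V(o)+\beta u_+-u_-$. The difference is

$$\phi(u)=\beta u_+-(1-\mu)u_-.$$

Thus $u_{H+1}=w_{H+1}=0$ and, for $2\le h\le H$,

$$u_h=-\sigma+x_h\big(\sigma K_h+\phi(u_{h+1})\big),\qquad w_h=\frac1{K_h}-x_h\big(1-\phi(w_{h+1})\big).\tag{12}$$

These quantities do not depend on $t$. The values at $o$ are

$$V_{g,h}^\pi(o)=-\mu\sum_{i>h}(u_i)_-,\qquad V_{r,h}^\pi(o)=-\mu\sum_{i>h}(w_i)_-.$$

At $c$ we have $V_{r,2}^\pi(c)\le0$. The adversary can lower the mass $\theta_t$ to $\psi(\theta_t)$, so $V_{g,2}^\pi(c)\le-t$. Equality holds if all $u_h\ge0$.

**Values at step 1.** Write $Q_j(\cdot)=Q_{j,1}^\pi(s_1,\cdot)$. After *stop*, the adversary may put mass $y\in\{p,z\}$ on $\ell$ and split the rest equally. For the utility this gives

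$$Q_g(\text{stop})\le yu_2+\tfrac{1+y}2V_{g,2}^\pi(o)+\tfrac{1-y}2V_{g,2}^\pi(c).$$

Take $y=p$ if $u_2\ge0$ and $y=z$ otherwise, and argue in the same way for the reward. After *go*, use the nominal row. We obtain

$$Q_g(\text{stop})\le p(u_2)_+-\nu\sum_{h\ge2}(u_h)_--\nu t,\qquad Q_g(\text{go})\le-\zeta+u_2,\tag{13}$$

$$Q_r(\text{stop})\le p(w_2)_+-\nu\sum_{h\ge2}(w_h)_-,\qquad Q_r(\text{go})\le-1+w_2.\tag{14}$$

If all $u_h\ge0$, the step-2 utilities at $\ell,o,c$ are $u_2,0,-t$. In that case

$$Q_g(\text{stop})\ge pu_2-t,\qquad Q_g(\text{go})\ge-\zeta+\beta u_2-t.\tag{15}$$

**A reference policy.** Let $\bar\pi$ stop at step 1 and use $x_h=1/K_h$. By (12), all $u_h$ and $w_h$ vanish. Hence, in $\mathcal M_t$,

$$V_r^{\bar\pi}=0,\qquad V_g^{\bar\pi}\ge-t.\tag{16}$$

### D.3 The gap

**Lemma 5.** *Each $\mathcal M_t$ has gap $(\Delta_-,\Delta_+)$ and Slater margin at least $\zeta$.*

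*Proof.* Consider a deterministic policy.

Suppose first that $x_h=1$ for all $h\ge2$. Then $u_H=1-\sigma$ and $u_h\ge\beta u_{h+1}\ge0$. Hence $\beta u_2\ge4\zeta(1-\sigma)\ge3\zeta$. By (15), $Q_g(\text{stop})\ge2\zeta p$ and $Q_g(\text{go})\ge\zeta$. Both are at least $\zeta p\ge\Delta_+$, and the second gives the Slater margin.

Otherwise $x_h=0$ for some $h$, and then $u_h=-\sigma$. Since $u_i\le\sigma K_i+(u_{i+1})_+$, we have $(u_2)_+\le H\sqrt\sigma$. By (13),

$$Q_g(\text{stop})\le pH\sqrt\sigma-\nu\sigma,\qquad Q_g(\text{go})\le-\zeta+H\sqrt\sigma.$$

For small $\sigma$, both are at most $-\nu\sigma/2\le-\Delta_-$. □

### D.4 The reward cost of extra utility

**Lemma 6.** *There is a constant $C_1$ with the following property. Let $0<\epsilon\le\sigma$ and $t,t'\in[0,\zeta p]$. If a policy has $V_r^\pi\ge-\epsilon$ in $\mathcal M_{t'}$ and $V_g^\pi\ge0$ in $\mathcal M_t$, then $t<C_1\,p\sigma K_2\,\epsilon$.*

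*Proof.* **The probabilities $x_h$ are small.** Backward induction in (12) gives $w_h\le1/K_h\le1/2$. By (14), $Q_r(\text{go})\le-1/2<-\epsilon$, so $Q_r(\text{stop})\ge-\epsilon$. With $W=\sum_{h\ge2}(w_h)_-$, this gives

$$\nu W\le\epsilon+p(w_2)_+\le2\sigma.\tag{17}$$

By (12), $x_h/2\le1/K_h+W$. Since $\sigma K_h\le1$, it follows that

$$x_hK_h\le B:=2+4/\nu.$$

**Comparing utility with reward.** Put $\tilde u_h=u_h/(\sigma K_h)$ and $m_h=\tilde u_h+w_h$. Then $m_H=0$. For $h<H$, use (12), the relation $K_{h+1}=K_h^2$ and positive homogeneity of $\phi$ to get

$$m_h=x_h\big(K_h\,\phi(\tilde u_{h+1})+\phi(w_{h+1})\big).$$

The two terms in parentheses satisfy

$$K_h\phi(\tilde u_{h+1})\le K_h(\tilde u_{h+1})_+-(\tilde u_{h+1})_-,\qquad\phi(w_{h+1})\le(m_{h+1})_++(\tilde u_{h+1})_-,$$

where the first bound uses $K_h(1-\mu)\ge1$. The negative parts cancel, so

$$m_h\le B(\tilde u_{h+1})_++(m_{h+1})_+.$$

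Also $(\tilde u_{h+1})_+\le(m_{h+1})_++W$. Therefore

$$(m_h)_++W\le(B+1)\big((m_{h+1})_++W\big).$$

With $C_2=(B+1)^{H-2}$, we conclude that

$$m_2\le C_2W,\qquad u_2\le\sigma K_2\,C_2W.\tag{18}$$

**Using feasibility.** By (17) and (18), $u_2\le2C_2\sigma/\nu<\zeta$ for small $\sigma$. So $Q_g(\text{go})<0$ by (13), and feasibility forces $Q_g(\text{stop})\ge0$. By (13) again, $u_2\ge0$ and $\nu t\le pu_2$.

Since $u_2\ge0$, we have $w_2\le m_2\le C_2W$. For small $\sigma$ we also have $pC_2\le\nu/2$, so (17) improves to $W\le2\epsilon/\nu$. Hence

$$t\le\frac{pu_2}\nu\le\frac{2C_2}{\nu^2}\,p\sigma K_2\,\epsilon.$$

Take $C_1=3C_2/\nu^2$. □

### D.5 Completing the proof

Fix $0<\epsilon\le\Delta_-$, and set $t=C_1p\sigma K_2\epsilon$. For small $\sigma$ we have $t\le\zeta p$. Since $\sigma K_2=\sigma^{1-2^{2-H}}$,

$$t\le C_0^2C_1\,\Gamma\epsilon.\tag{19}$$

**Penalty Bound:** By Lemma 6, every feasible policy in $\mathcal M_t$ has reward below $-\epsilon$. By (16), objective (2) is at least $-\lambda t$ at $\bar\pi$. If $\lambda\le1/(C_0^2C_1\Gamma)$, this is at least $-\epsilon$, so no feasible policy maximizes (2). This proves (a).

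**Sample Bound:** In $\mathcal M_0$, the policy $\bar\pi$ is feasible with reward $0$. A successful output there has reward at least $-\epsilon$. By Lemma 6, it is infeasible in $\mathcal M_t$. The two instances thus have disjoint sets of successful outputs.

They differ only in the parameter $\theta_0$ versus $\theta_t$. For small $\sigma$, convexity of $\psi$ and $\psi(z_0)=0$ give

$$\frac t{\theta_0-\theta_t}\ge\frac{\psi(\theta_t)}{\theta_t-z_0}\ge\frac{\psi(\theta_0)}2.$$

The KL divergence between the answers to any one query is therefore at most

$$\frac{(\theta_0-\theta_t)^2}{\theta_0(1-\theta_0)}\le C_3t^2$$

for a constant $C_3$. By Lemma 9, the expected number of queries on $\mathcal M_t$ is at least

$$\frac{\log(1/(2.4\delta))}{C_3t^2}\ge\frac{\log(1/\delta)}{2C_3t^2}.$$

Together with (19), this proves (b). □

## E Technical Lemmas

**Lemma 7** (Kakade & Langford, 2002; finite-horizon form). *For any kernel $P$ and Markov policies $\pi,\pi'$,*

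$$V_g^{\pi',P}-V_g^{\pi,P}=\mathbb E_{\pi',P}\sum_{h=1}^H\big(Q_{g,h}^{\pi,P}(s_h,a_h)-V_{g,h}^{\pi,P}(s_h)\big).$$

**Lemma 8** (Agrawal, 2020). *If $\hat P$ is the empirical distribution of $N$ independent draws from a distribution $P$ on $S$, then*

$$\mathbb E\exp\big(\tfrac N2\,\mathrm{KL}(\hat P\|P)\big)\le2^{|S|-1}.$$

**Lemma 9** (Kaufmann et al., 2016, consequence of Lemma 1). *Consider an adaptive algorithm that stops almost surely, and two models. Suppose that, for every query, the KL divergence of the answer in the first model relative to the second is at most $\kappa$. If an event determined by the output has probability at least $1-\delta$ in the first model and at most $\delta<1/2$ in the second, then the expected number of queries in the first model is at least $\log(1/(2.4\delta))/\kappa$.*
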